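# Job Dispatching Policies for Multiple Dispatchers Sharing Servers with Unknown Service Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a shared cluster, a dispatcher does not know the service rates available to it largely because other dispatchers use the same servers. When all of them learn, each changes the quantities that the others are estimating. We give a policy under which any number of dispatchers learn the Nash equilibrium of weighted random routing, without communicating and by observing only their own jobs. Arrivals are Poisson, the servers are first-come-first-served with unknown light-tailed service time distributions, and each dispatcher may be restricted to its own subset of servers.

If all dispatchers follow the policy, then at every load that can be stabilized, the queues are stable and the routing probabilities converge almost surely. Under a nondegeneracy condition that holds for almost all arrival rates, the routing error is $O(\sqrt{\ln t/t})$ and each dispatcher's expected regret relative to the equilibrium is $O(\ln^4T)$, with instance-dependent constants. The policy estimates the idle time of each server instead of its effective service rate. We also show that re-optimizing in turn against effective service rates can fail to converge, even with exact information, for three exponential servers and sufficiently many dispatchers.

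## 1 Introduction

Choudhury, Joshi, Wang and Shakkottai [1] study a dispatcher that knows neither service rates nor queue lengths. They show that it can learn the optimal weighted random routing (OWR) from its own departures, with regret $O(\sqrt T\ln^{3/2}T)$. They motivate the unknown rates by traffic from other applications, which the dispatcher cannot see. In their analysis, that traffic is absorbed into fixed effective service rates.

The other applications, however, have dispatchers too. Once these also learn, a server that looks fast attracts traffic and stops looking fast. The natural goal is then a state in which every dispatcher routes optimally given the others. This is the Nash equilibrium of the routing game of Orda, Rom and Shimkin [2].

Reaching it is difficult even with exact information. The published convergence results for best responses cover special cases, such as two users, two links or linear delays. A learning dispatcher has the further problem that early mistakes overload some servers, and the delays observed there correspond to no steady state.

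### 1.1 Main Contributions and Organization

Our main result, Theorem 1, shows that the equilibrium can be learned from private observations for all numbers of dispatchers and servers. We assume Poisson arrivals, first-come-first-served (FCFS) service, and service times with a finite exponential moment. A dispatcher knows only its own arrival rate and the servers it may use. When all dispatchers follow our policy:

- Throughout the stability region, the workloads have bounded moments and the routing converges almost surely to the equilibrium. No stable routing has to be known in advance.
- If no dispatcher is exactly indifferent about a server that it does not use, every dispatcher has regret $O(\ln^4T)$ relative to the equilibrium.

The policy rests on an asymmetry of idle time. A backlog can prevent a server from idling, but it cannot make the server idle more. We route so that more idleness at one server draws traffic away from all the others. Together these facts bound the idle times from above by a monotone differential equation, whether or not the queues are currently stable. Conservation of jobs then gives the matching lower bound.

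Proposition 1 explains why we do not simply iterate OWR. With three exponential servers and sufficiently many dispatchers, exact round-robin re-optimization fails to converge on an open set of instances.

Section 2 formulates the problem and Section 3 characterizes the equilibrium. Section 4 presents the policy, and Section 5 analyzes it. The appendices contain the remaining proofs.

### 1.2 Related Work

Regret in queues with unknown service rates was studied by Krishnasamy et al. [3], and for dispatching in [1], the work closest to ours. Decentralized learning has been studied for agents that hold their own queues and compete for servers [4–6], with stability or a bound on queue lengths as the goal. Here the queues are at the servers, and we seek the exact equilibrium delays.

Orda et al. [2] proved that the equilibrium on parallel links is unique, and that best responses converge for two users and two links. Grosu and Chronopoulos [7] proposed round-robin best responses for M/M/1 servers and tested convergence experimentally. Brun, Prabhu and Seregina [8] proved convergence for two users and for linear delays, and conjectured it for general convex delays. A recent preprint [9] shows that continuous-time best responses converge for two users or two links, but can cycle for suitably designed convex delay functions. Proposition 1 uses the M/M/1 delay itself.

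These works assume exact knowledge of costs, as do the centralized algorithms of Bhaskar and Lolakapuri [10]. Convergence under bandit feedback is known for games satisfying a monotonicity condition [11], which we do not assume.

We borrow several ideas. Our routing rule is the backward response map of aggregative games [12]. Its substitution property plays the role that gross substitutes play in price adjustment [13]. Routing by cumulative idle time appears, for one fully informed router, in [14]. Our estimator combines the fact that Poisson arrivals see time averages [15] with importance weighting. The summation by parts in Section 5.2 is the Poisson equation method of stochastic approximation [16].

## 2 Problem Formulation

### 2.1 System Model, Arrivals and Departures

Time is continuous. There are $K$ servers, each with an unlimited FCFS queue that is initially empty. Service times at server $i$ are independent copies of a positive random variable $S_i$ with $\mathbb Ee^{aS_i}<\infty$ for some $a>0$. We write

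$$s_i=\mathbb ES_i,\qquad v_i=\mathbb ES_i^2,\qquad \theta_i=(s_i,v_i).$$

There are $N$ dispatchers. Dispatcher $j$ receives an independent Poisson stream of rate $\lambda_j>0$. It sends each job immediately to a server in a nonempty set $\mathcal K_j$. A dispatcher with a single server represents fixed background traffic.

### 2.2 Information Available to the Dispatchers

Dispatcher $j$ knows $\lambda_j$ and $\mathcal K_j$. As in [1], it is notified when one of its own jobs starts service and when that job departs. It does not know $N$, the service time distributions, the queue lengths, or anything about the other dispatchers.

### 2.3 Weighted Random Routing Policies

A *profile* $x=(x_{ji})$ specifies rates $x_{ji}\ge0$ that vanish for $i\notin\mathcal K_j$ and satisfy $\sum_ix_{ji}=\lambda_j$. Under this profile, dispatcher $j$ chooses server $i$ with probability $x_{ji}/\lambda_j$.

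Let $x_i=\sum_jx_{ji}$ and $z_i=1-s_ix_i$. The profile is *stable* if every $z_i$ is positive. **We assume throughout that a stable profile exists.**

Under a stable profile, server $i$ is an M/G/1 queue with idle fraction $z_i$. By the Pollaczek–Khinchine formula, its mean response time is

$$\ell_i(z_i)=s_i+\frac{v_i}{2s_i}\Big(\frac1{z_i}-1\Big).\tag{1}$$

The cost of dispatcher $j$ is $J_j(x)=\sum_ix_{ji}\ell_i(z_i)$, the mean number of its jobs in the system. Sending traffic to a server with $z_i\le0$ has infinite cost.

**Definition 1 (Equilibrium).** An equilibrium is a stable profile in which each dispatcher's rates minimize its cost, given the rates of the others.

Lemma 2 shows that there is exactly one equilibrium $x^*$. For $N=1$, it is the OWR policy of this model.

### 2.4 Measuring Performance in terms of Regret

**Definition 2 (Regret).** Let $R_j(T)$ be the total response time of the jobs that reach dispatcher $j$ in $[0,T]$. Its expected regret is

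$$\Psi_j(T)=\mathbb ER_j(T)-TJ_j(x^*).$$

We write $\|\cdot\|$ for the maximum norm. Constants $C,c>0$ may depend on the instance and may change from line to line.

## 3 Equilibrium Weighted Random Routing for Known Service Rates

For $z\in(0,\infty)^K$ and $\theta\in(0,\infty)^{2K}$, define $\ell_i$ by (1) and put

$$X_{ji}(z,\theta)=\frac{2z_i^2}{v_i}\big(\kappa_j-\ell_i(z_i)\big)^+\qquad(i\in\mathcal K_j).\tag{2}$$

Here $\kappa_j$ is the unique number for which these rates sum to $\lambda_j$. Set $X_{ji}=0$ for $i\notin\mathcal K_j$, and write $X^j=(X_{ji})_i$. We omit $\theta$ when it has its true value.

**Lemma 1 (Properties of the Routing Rule).**

1. *If $z_i'\ge z_i$ and $z_k'\le z_k$ for all $k\ne i$, then $X_{ji}(z',\theta)\ge X_{ji}(z,\theta)$.*
2. *$X^j$ is locally Lipschitz. Near a point where $\kappa_j\ne\ell_i(z_i)$ for all $i\in\mathcal K_j$, it is analytic and depends only on the coordinates of servers with $X_{ji}>0$.*
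3. *In a stable profile with idle fractions $z$, the rates of dispatcher $j$ are optimal given the others if and only if they equal $X^j(z)$.*

We call the first property *substitution*. Define

$$F_i(z)=1-s_i\sum_jX_{ji}(z),\qquad \langle z\rangle=\sum_i\frac{z_i}{s_i}.$$

Equilibria correspond to positive fixed points of $F$. Since every job is routed somewhere,

$$\langle F(z)\rangle=\zeta:=\sum_i\frac1{s_i}-\sum_j\lambda_j\quad\text{for all }z.\tag{3}$$

An equilibrium with idle fractions $z^*$ is *nondegenerate* if $\kappa_j\neq\ell_i(z_i^*)$ for all $j$ and all $i\in\mathcal K_j$. This is the analogue of the positive tolerance gap assumed in [1].

**Lemma 2.** *There is exactly one equilibrium. For fixed service time distributions and sets $\mathcal K_j$, it is nondegenerate for Lebesgue-almost every arrival rate vector that admits a stable profile.*

Both lemmas are proved in Appendix B. We write $\mathcal S_j=\{i:x^*_{ji}>0\}$ for the support set of dispatcher $j$.

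## 4 Proposed Job Dispatching Policy for Unknown Service Rates

### 4.1 The Failure of Repeated Optimization

Suppose that service is exponential with rates $\mu_i$. Dispatcher $j$ then faces effective service rates $\mu_i-\sum_{k\ne j}x_{ki}$, and its best response is OWR for these rates. In *round-robin re-optimization*, dispatchers $1,\dots,N$ take turns repeatedly. Each is told its exact effective rates and adopts its best response.

**Proposition 1.** *Consider three exponential servers, all available to every dispatcher. For every sufficiently large $N$, there is a nonempty open set of rates $(\lambda,\mu)$ for which round-robin re-optimization fails to converge from a nonempty open set of stable initial profiles.*

The proof is in Appendix D. A perturbation passes from each dispatcher to the next as two waves with different speeds. Small dispatchers, which avoid the slowest server, recombine these waves with a gain slightly above one. With enough dispatchers, the gain exceeds the damping. The construction needs a very large $N$, and the oscillation it produces is small.

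### 4.2 An Idle-Time Policy with $\epsilon_t$-Exploration

Rule (2) needs only the service moments and the idle fraction of each server. Idle fractions are common to all dispatchers, whereas effective service rates are not. They can also be measured privately, since a job starts service immediately exactly when it finds the server idle.

**Algorithm 1 (run by each dispatcher $j$).** Let $\epsilon_t=\min\{1,\ln^2(t+e)/t\}$. For $i\in\mathcal K_j$, initialize $\hat I_{ji}=1$ and $\hat\theta_{ji}=(1,1)$.

1. When a job arrives at time $t$, put $\hat z_{ji}=\hat I_{ji}/t$. With $\hat z^j=(\hat z_{ji})_i$ and $\hat\theta^j=(\hat\theta_{ji})_i$, compute
$$x_{ji}(t)=(1-\epsilon_t)X_{ji}(\hat z^j,\hat\theta^j)+\frac{\epsilon_t\lambda_j}{|\mathcal K_j|}.\tag{4}$$
2. Send the job to server $i$ with probability $x_{ji}(t)/\lambda_j$.
3. If it starts service immediately, add $1/x_{ji}(t)$ to $\hat I_{ji}$.
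4. When a job departs from server $i$, set $\hat\theta_{ji}$ to the empirical first and second moments of the service times observed there.

Formula (4), evaluated with the estimates held just before $t$, defines a profile $x(t)$ for every $t>0$.

## 5 Regret Analysis

**Theorem 1 (Convergence and Regret Bound).** *In the model of Section 2, suppose that all dispatchers follow Algorithm 1.*

*(a) The profile $x(t)$ converges to $x^*$ almost surely. Every moment of every server's workload is bounded uniformly in time, and $\Psi_j(T)=o(T)$ for all $j$.*

*(b) If the equilibrium is nondegenerate, then $\|x(t)-x^*\|=O(\sqrt{\ln t/t})$ almost surely, and*

$$|\Psi_j(T)|\le C\ln^4T\qquad\text{for all }j\text{ and all }T\ge2.$$

Section 5.1 gives the sample-path argument behind global convergence. Section 5.2 derives the theorem from it, using lemmas proved in Appendix C.

### 5.1 Comparison with a Deterministic System

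For the analysis, we use the filtration that reveals each job's service time on arrival. Let $W_i(t)$ be the workload of server $i$, let $I_i(t)$ be its cumulative idle time, and put $y(t)=I(t)/t$.

The work that has arrived at server $i$ by time $t$ is $s_i\int_0^tx_i+M_i(t)$, where $M_i$ is a martingale. Hence

$$I_i(t)=\int_0^t\big(1-s_ix_i(\tau)\big)\,d\tau+W_i(t)-M_i(t).\tag{5}$$

Dividing by $s_it$ and summing gives

$$\langle y(t)\rangle=\zeta+\frac{\langle W(t)\rangle-\langle M(t)\rangle}{t}.\tag{6}$$

The next lemma makes no assumption about the backlogs at time $t_0$, or about the stability of $x(t)$.

**Lemma 3 (Comparison).** *There are constants $C,\rho_*>0$ with the following property. Let $\rho(t)$ be a positive constant or a positive multiple of $t^{-1/2}$, with $\rho(t_0)\le\rho_*$. Suppose that a sample path satisfies, for all $t\in[t_0,T]$,*

$$\|M(t)\|\le t\rho(t),\qquad x_{ji}(t)\ge X_{ji}\big(z^j(t),\theta^j(t)\big)-\rho(t)\quad\text{for all }j,i,$$

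*where $(z^j(t),\theta^j(t))$ is positive and lies within $\rho(t)$ of $(y(t),\theta)$ on the servers in $\mathcal K_j$. Then, on $[t_0,T]$,*

$$\|y(t)-z^*\|+\frac{\|W(t)\|}t\le C\Big(\rho(t)+\frac{t_0}t\Big).$$

*Proof.* For a constant $C_1$ chosen below, let $\bar y$ solve

$$t\,\bar y'=F(\bar y)^+-\bar y+C_1\rho(t)\mathbf 1,\qquad\bar y(t_0)=\mathbf1,\tag{7}$$

and put $\bar I=t\bar y$. Thus $\bar I'=F(\bar y)^++C_1\rho\mathbf 1$.

If $C_1\rho_*\le1$, the box $\mathcal B=\prod_i[z_i^*,2]$ is invariant for (7). On its upper faces this follows from $F_i\le1$. On the face $\bar y_i=z_i^*$, substitution gives $F_i(\bar y)\ge F_i(z^*)=z_i^*$.

**Step 1: an upper bound on idle times.** We claim that

$$I_i(t)<\bar I_i(t)+3t\rho(t)\quad\text{for all }i\text{ and all }t\in[t_0,T].\tag{8}$$

This holds at $t_0$. Suppose that it first fails at time $t_2$, for server $i$. The right side is nondecreasing, and $I_i$ is constant while the server is busy. Therefore $W_i(t_2-)=0$.

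Let $t_1\in[t_0,t_2)$ be the last time at which $I_i=\bar I_i$. On $[t_1,t_2]$, every dispatcher with access to $i$ has

$$z_i^j\ge\bar y_i-\rho,\qquad z_k^j\le\bar y_k+4\rho\quad(k\in\mathcal K_j,\ k\ne i).$$

By substitution, $X_{ji}(z^j,\theta^j)$ is at least its value when all these inequalities are equalities. For small $\rho_*$, that point lies in a fixed compact neighborhood of $\mathcal B\times\{\theta\}$ on which $X^j$ is Lipschitz. So we can choose $C_1$, depending only on the instance, such that

$$1-s_ix_i\le F_i(\bar y)+C_1\rho\le\bar I_i'\quad\text{on }[t_1,t_2].$$

Now use (5), together with $W_i(t_2-)=0\le W_i(t_1)$:

$$I_i(t_2)-I_i(t_1)\le\bar I_i(t_2)-\bar I_i(t_1)+2t_2\rho(t_2).$$

This contradicts the choice of $t_1$ and $t_2$, and proves (8).

**Step 2: convergence of the upper bound.** Let $u$ solve $u'=F(u)^+-u$ with $u(0)=\mathbf1$. It stays in $\mathcal B$. By substitution, the $i$-th component of this vector field is nondecreasing in $u_k$ for $k\ne i$. The field is nonpositive at $\mathbf 1$, so $u$ is nonincreasing (Appendix A).

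Its limit $u_\infty\ge z^*$ satisfies $u_\infty=F(u_\infty)^+$. Being positive, it is a fixed point of $F$. Then $\langle u_\infty\rangle=\zeta=\langle z^*\rangle$ by (3), and so $u_\infty=z^*$.

Choose $r>0$ such that $F>0$ on

$$\mathcal U=\{z\ge z^*:\langle z\rangle-\zeta\le r\},$$

and choose $\tau_*$ with $\langle u(\tau_*)\rangle-\zeta\le r/2$. In the time variable $\ln(t/t_0)$, equation (7) differs from the equation for $u$ by at most $C_1\rho_*$. For small $\rho_*$, Grönwall's inequality therefore gives $\bar y(t_0e^{\tau_*})\in\mathcal U$.

While $\bar y\in\mathcal U$, identity (3) shows that $g=\langle\bar y\rangle-\zeta$ satisfies

$$tg'=-g+C_1\langle\mathbf1\rangle\rho.$$

For small $\rho_*$, the solution thus remains in $\mathcal U$. Integrating gives $g(t)\le C(\rho(t)+t_0/t)$. The same bound is trivial before time $t_0e^{\tau_*}$.

**Step 3: conservation.** Since $\bar y\ge z^*$, Steps 1 and 2 give

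$$y_i(t)\le z_i^*+C(\rho(t)+t_0/t)\quad\text{for every }i.$$

By (6), $\langle y-z^*\rangle\ge\langle W\rangle/t-C\rho$. As $W\ge0$, these inequalities bound both $\|W\|/t$ and every $z_i^*-y_i$ as claimed. ∎

### 5.2 Proof of Convergence and Regret Bound (Theorem 1)

We say that a statement holds *with high probability* (w.h.p.) if, for every $q$, its constants can be chosen so that it fails with probability $O(T^{-q})$. For a statement about a single time $t$, we take $T=t$.

Exploration alone supplies enough accuracy for a first application of Lemma 3.

**Lemma 4 (Coarse Error Bound).** *W.h.p., for all $t\in[T^{1/4},T]$, all $j$ and all $i\in\mathcal K_j$,*

$$\|x(t)-x^*\|+\|y(t)-z^*\|+\frac{\|W(t)\|}t+|\hat z_{ji}(t)-z_i^*|+\|\hat\theta_{ji}(t)-\theta_i\|\le\frac C{\sqrt{\ln T}}.$$

**Lemma 5 (Workload Bound).** *For every $k$, $\sup_t\mathbb E\|W(t)\|^k<\infty$. Moreover, $\|W(T)\|\le C\ln T$ w.h.p.*

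Once the routing is roughly correct, each dispatcher samples its support set at a linear rate. This permits a second application of Lemma 3.

**Lemma 6 (Fine Error Bound).** *Suppose that the equilibrium is nondegenerate. W.h.p., for all $t\in[T/2,T]$, all $j$ and all $i\in\mathcal S_j$,*

$$\|x(t)-x^*\|+|\hat z_{ji}(t)-z_i^*|+\|\hat\theta_{ji}(t)-\theta_i\|\le C\sqrt{\ln T/T}.$$

Integrating this bound would give regret of order $\sqrt{T\ln T}$. We do better because the error is nearly unbiased and changes slowly.

**Lemma 7 (Bias and Variation).** *Suppose that the equilibrium is nondegenerate. For $2\le t\le t'\le t+1$,*

$$\|\mathbb Ex(t)-x^*\|\le\frac{C\ln^3t}t,\qquad\|x(t')-x(t)\|_{L^2}\le\frac{C\ln^2t}t.$$

The almost sure statements in Theorem 1 follow from Lemmas 4 and 6 and the Borel–Cantelli lemma. The moment bounds are Lemma 5. It remains to bound the regret.

Put

$$u_{ji}=x_{ji}-x^*_{ji},\qquad u_i=\sum_ju_{ji},\qquad w_i=\frac{v_ix_i^*}{2z_i^*},\qquad\widetilde W_i=W_i-w_i.$$

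Then $\ell_i(z_i^*)=s_i+w_i$. A job sent to server $i$ at time $t$ has conditional mean response time $s_i+W_i(t-)$. Consequently,

$$\Psi_j(T)=\sum_i\int_0^T\mathbb E\big[\ell_i(z_i^*)u_{ji}+x^*_{ji}\widetilde W_i+u_{ji}\widetilde W_i\big]\,dt.\tag{9}$$

The process $h_i=W_i^2/2$ has drift

$$-W_i+x_i(s_iW_i+v_i/2)=-z_i^*\widetilde W_i+u_i(s_iW_i+v_i/2).\tag{10}$$

Integrating and using Lemma 5, we obtain

$$z_i^*\int_0^T\mathbb E\widetilde W_i=\Big(s_iw_i+\frac{v_i}2\Big)\int_0^T\mathbb Eu_i+s_i\int_0^T\mathbb E[u_i\widetilde W_i]+O(1).\tag{11}$$

By (9) and (11), it suffices to bound $\int_0^T\mathbb Eu_{ji}$ and $\int_0^T\mathbb E[u_{ji}\widetilde W_i]$ for all $j,i$. Since $u$ is bounded, Lemma 4 gives $\|u(t)\|_{L^2}\to0$. Both integrals are therefore $o(T)$, which completes (a).

For (b), the first integral is $O(\ln^4T)$ by Lemma 7. In the second, replacing $u_{ji}(t)$ by $u_{ji}(\lfloor t\rfloor)$ costs $O(\ln^3T)$, by Lemmas 5 and 7. For an integer $n\ge2$, (10) gives

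$$z_i^*\,\mathbb E\Big[u_{ji}(n)\int_n^{n+1}\widetilde W_i\Big]=\mathbb E\big[u_{ji}(n)(h_i(n)-h_i(n+1))\big]+\mathbb E\Big[u_{ji}(n)\int_n^{n+1}u_i\Big(s_iW_i+\frac{v_i}2\Big)\Big].$$

Lemma 6 implies $\|u(t)\|_{L^4}\le C\sqrt{\ln t/t}$. By Hölder's inequality, the last term is $O(\ln n/n)$. By summation by parts, the sum over $n<T$ of the first term on the right has absolute value at most

$$C+\sum_{3\le n<T}\|u_{ji}(n)-u_{ji}(n-1)\|_{L^2}\,\|h_i(n)\|_{L^2}=O(\ln^3T).$$

This proves (b). ∎

**Remark (Cooperative dispatchers).** The proof of (a) uses only substitution, local Lipschitz continuity, identity (3), and the existence of a positive fixed point. It therefore also applies, for any fixed $\tau>0$, to the rule

$$X_{ji}\propto\exp\Big(-\frac1\tau\Big[s_i+\frac{v_i}{2s_i}(z_i^{-2}-1)\Big]\Big),\qquad i\in\mathcal K_j.$$

The bracket is the marginal total cost of server $i$. So the stable profile minimizing $\sum_jJ_j(x)+\tau\sum_{j,i}x_{ji}\ln(x_{ji}/\lambda_j)$ gives a fixed point. With this rule, the long-run mean response time is within $\tau\ln K$ of that of the best centrally chosen profile.

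## 6 Concluding Remarks

Dispatchers that share FCFS servers can learn their equilibrium routing from their own jobs alone, at every load that can be stabilized. For nondegenerate instances, each pays polylogarithmic regret. What makes this possible is the choice of statistic: idle time is common to all dispatchers, can be measured privately, and satisfies a one-sided comparison even during overload.

Several questions remain. We have not determined how the constants depend on $N$, $K$ and the load, or optimized the power of $\ln T$. Theorem 1 assumes that all dispatchers follow the policy, and does not address one that tries to manipulate the others' estimates. Finally, Proposition 1 concerns full re-optimization. It does not decide whether best responses to running averages of effective service rates converge for M/M/1 servers.

## A Standard Results

**Monotone differential equations** [17, Chapter 3]. Suppose that a locally Lipschitz vector field on $(0,\infty)^K$ has $i$-th component nondecreasing in every other coordinate. Then its flow preserves the coordinatewise order. A solution starting where the field is nonpositive is nonincreasing.

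**Bernstein's inequality** [18]. Let a martingale start at zero, and suppose that on $[0,t]$ its jumps are at most $b$ in absolute value and its predictable variation is at most $V$. With probability at least $1-2e^{-u}$, its absolute value stays below $\sqrt{2Vu}+bu$ on that interval.

For $M_i$, we use the supermartingale $\exp\big(aM_i(t)-\mathbb E[e^{aS_i}-1-aS_i]\int_0^tx_i\big)$ with small $|a|$. It gives the corresponding bound $C(\sqrt{Lu}+u)$ for increments within an interval of length $L$.

**Stretched-exponential tails** [19, Theorem 3.1]. Let $Y_k$ be i.i.d. and centered, with $\mathbb Ee^{c\sqrt{|Y_1|}}<\infty$. Then $|\sum_{k\le n}Y_k|\le C(\sqrt{nu}+u^2)$ with probability at least $1-2e^{-u}$.

**Neimark–Sacker bifurcation** [20]. Consider a smooth family of maps, not necessarily invertible, with a fixed point and a real parameter $p$. Suppose that at $p=p_*$:

- the derivative has simple eigenvalues $\Lambda,\bar\Lambda$ on the unit circle, and all its other eigenvalues are strictly inside;
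- $\Lambda^k\ne1$ for $1\le k\le4$, and $d|\Lambda|/dp>0$;
- the normal form on the center manifold, $w\mapsto\Lambda w(1+\mathsf c|w|^2)+O(|w|^4)$, has $\operatorname{Re}\mathsf c<0$.

Then for $p$ slightly above $p_*$, there is a small asymptotically stable invariant closed curve that does not contain the fixed point.

## B Proofs for the Equilibrium Routing

### B.1 Proof of Lemma 1

The right side of (2) is nondecreasing in both $z_i$ and $\kappa_j$. If passing from $z$ to $z'$ does not decrease $\kappa_j$, part 1 follows directly. Otherwise no rate $X_{jk}$ with $k\ne i$ increases. Since the total is fixed, $X_{ji}$ does not decrease.

With $b_i=2z_i^2/v_i$, we have

$$\kappa_j=\min_{\emptyset\ne S\subseteq\mathcal K_j}\frac{\lambda_j+\sum_{i\in S}b_i\ell_i(z_i)}{\sum_{i\in S}b_i}.$$

This is locally Lipschitz, and the support of $X^j$ attains the minimum. In the absence of ties, the support is locally constant. This proves part 2.

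Finally, $J_j$ is strictly convex in the rates of dispatcher $j$, with partial derivatives $\ell_i(z_i)+x_{ji}/b_i$. Its optimality conditions are exactly (2). ∎

### B.2 Proof of Lemma 2

**Existence.** By Brouwer's theorem, for each $\varepsilon\in(0,1)$ there is $z^\varepsilon\in[\varepsilon,1]^K$ with $z_i^\varepsilon=\max\{F_i(z^\varepsilon),\varepsilon\}$. Take a convergent subsequence as $\varepsilon\to0$, and let $D$ be the set of coordinates that tend to zero.

If $\mathcal K_j\not\subseteq D$, then $\kappa_j$ stays bounded, while $\ell_i\to\infty$ on $D$. Such a dispatcher eventually sends nothing to $D$. Since $F_i(z^\varepsilon)\le z_i^\varepsilon\to0$ on $D$, we obtain

$$\sum_{j:\mathcal K_j\subseteq D}\lambda_j\ge\sum_{i\in D}1/s_i.$$

For nonempty $D$, this contradicts the existence of a stable profile. Hence $z^\varepsilon=F(z^\varepsilon)$ far enough along the subsequence.

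**Uniqueness.** Let $z,z'$ be positive fixed points, and let $w$ be their coordinatewise maximum. Substitution gives $F(w)\ge w$. Thus $\langle w\rangle\le\zeta=\langle z\rangle=\langle z'\rangle$, which forces $z=w=z'$.

**Nondegeneracy.** Given $\kappa\in\mathbb R^N$, define rates by the right side of (2), and solve $z_i+s_i\sum_jx_{ji}=1$ for each $z_i$. The left side increases from zero with slope at least one. So $z$ and the resulting totals $\lambda_j$ are locally Lipschitz functions of $\kappa$.

If $\kappa_j=\ell_i(z_i)$, then $x_{ji}=0$, and $z_i$ is determined by the other multipliers. Such $\kappa$ lie on finitely many graphs, which form a null set. The image of this set under the locally Lipschitz map $\kappa\mapsto\lambda$ is also null. ∎

## C Proofs of Lemmas Required for Theorem 1

Let $A_{ji}(t)$ count the jobs sent from $j$ to $i$ by time $t$, and let $n_{ji}(t)$ count those that have departed. Let $Z_{ji}(n)$ be the sum of $(S,S^2)-\theta_i$ over the first $n$ of these jobs. Under FCFS, $\hat\theta_{ji}-\theta_i=Z_{ji}(n_{ji})/n_{ji}$ whenever $n_{ji}>0$.

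Appendix A and union bounds give, w.h.p., for all $t\in[T^{1/6},T]$ and $n\le T^2$,

$$\|M(t)\|+\Big|A_{ji}(t)-\int_0^tx_{ji}\Big|\le C\sqrt{t\ln T},\qquad\|Z_{ji}(n)\|\le C\big(\sqrt{n\ln T}+\ln^2T\big).\tag{12}$$

Here and below, the martingale bounds are applied on dyadic time scales. In particular, the work arriving by time $t$ is $O(t)$. So there is $c_0>0$ such that, w.h.p.,

$$\text{for }t\in[T^{1/5},T],\text{ every job that arrives by }c_0t\text{ departs by }t.\tag{13}$$

### C.1 Proof of Lemma 4

The process

$$E_{ji}(t):=\hat I_{ji}(t)-1-I_i(t)=\int_0^t\mathbf1\{W_i(\tau-)=0\}\Big(\frac{dA_{ji}(\tau)}{x_{ji}(\tau)}-d\tau\Big)$$

is a martingale. On $[0,t]$, its jumps are at most $C/\epsilon_t$ and its predictable variation is at most $Ct/\epsilon_t$. Bernstein's inequality gives $|\hat z_{ji}(t)-y_i(t)|\le C/\sqrt{\ln T}$ on $[T^{1/5},T]$, w.h.p.

The jobs routed by the exploration term in (4) form a Poisson process of intensity $\epsilon_t\lambda_j/|\mathcal K_j|$. W.h.p., at least $c\ln^3T$ of them arrive by time $c_0T^{1/5}$. By (12) and (13), we then have $\|\hat\theta_{ji}-\theta_i\|\le C/\ln T$ on $[T^{1/5},T]$.

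Apply Lemma 3 with $t_0=T^{1/5}$ and $\rho=C/\sqrt{\ln T}$. This bounds $y-z^*$, $W/t$ and the estimation errors on $[T^{1/4},T]$. The bound on $x-x^*$ follows from Lemma 1(2). ∎

### C.2 Proof of Lemma 5

Choose $\bar x\in(x_i^*,1/s_i)$, and then $a>0$ such that $b:=a-\bar x(\mathbb Ee^{aS_i}-1)>0$. While $x_i\le\bar x$, the drift of $e^{aW_i}$ is at most $-be^{aW_i}+a$.

Let $\mathcal E$ be the event that $W_i(T/2)\le bT/(2a)$ and that $x_i\le\bar x$ on $[T/2,T]$. It holds w.h.p. by Lemma 4. Stopping $e^{bt+aW_i(t)}$ when $x_i$ first exceeds $\bar x$ after $T/2$ gives

$$\mathbb E\big[e^{aW_i(T)};\mathcal E\big]\le1+a/b.$$

Markov's inequality proves the second assertion. For the first, apply the Cauchy–Schwarz inequality on $\mathcal E^c$, using $\|W_i(T)\|_{L^{2k}}\le C(1+T)$ and taking $q$ large. ∎

### C.3 Proof of Lemma 6

Fix $i\in\mathcal S_j$. By Lemma 4, w.h.p. we have $x_{ji}\ge x^*_{ji}/2$ on $[T^{1/4},T]$ and $|E_{ji}(T^{1/4})|\le T^{1/4}$. The martingale

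$$\int_{T^{1/4}}^t\mathbf1\{x_{ji}\ge x^*_{ji}/2\}\,dE_{ji}$$

has bounded jumps and predictable variation $O(t)$. Also, (12) and (13) give $n_{ji}(t)\ge ct$ for $t\in[\sqrt T,T]$. Thus, w.h.p.,

$$|\hat z_{ji}(t)-y_i(t)|+\|\hat\theta_{ji}(t)-\theta_i\|\le C\sqrt{\ln T/t}\qquad(\sqrt T\le t\le T).$$

For $i\notin\mathcal S_j$, replace the estimates by $(y_i(t),\theta_i)$. By Lemmas 1(2) and 4, this does not change $X^j$ when $T$ is large. Lemma 3 now applies with $t_0=\sqrt T$ and $\rho(t)=C\sqrt{\ln T/t}$. Its conclusion, together with Lemma 1(2), proves the lemma. ∎

### C.4 Proof of Lemma 7

It suffices to consider large $t$. A job arriving at server $i$ at time $\tau$ departs at time $\tau+W_i(\tau)$, and $W_i(\tau)\le W_i(\lceil\tau\rceil)+1$. By (13) and Lemma 5, w.h.p. every job present during $[t-1,t+1]$ arrived after $t-C\ln t$. The bounds of Appendix A for this short window then give, w.h.p.,

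$$\text{these jobs number }O(\ln t)\text{ and have total service time }O(\ln t).\tag{14}$$

Their squared service times therefore sum to $O(\ln^2t)$. Applying Lemma 6 on dyadic scales between $\sqrt t$ and $t$, and using (12) and (14), we also have, w.h.p.,

$$n_{ji}(t)=x^*_{ji}t+O(\sqrt{t\ln t}).\tag{15}$$

**Variation.** For $i\in\mathcal S_j$, the weights added to $\hat I_{ji}$ near time $t$ are bounded w.h.p. By (14) and (15), both $\hat z_{ji}$ and $\hat\theta_{ji}$ change by $O(\ln^2t/t)$ during $[t-1,t+1]$. W.h.p., the other estimates do not affect $X^j$. Since $\epsilon_t=O(\ln^2t/t)$ and $x$ is bounded, the $L^2$ bound follows.

**Bias.** For $i\in\mathcal S_j$, equations (12), (14) and (15) give, w.h.p.,

$$\hat\theta_{ji}(t)-\theta_i=\frac{Z_{ji}(A_{ji}(t))}{x^*_{ji}t}+O\Big(\frac{\ln^2t}t\Big).$$

The numerator is a martingale with mean zero. All estimates and sums considered here have $L^2$ norm at most polynomial in $t$, so the exceptional events contribute negligibly to expectations. Hence $\mathbb E\hat\theta_{ji}(t)-\theta_i=O(\ln^2t/t)$. Moreover, $\mathbb E\hat z_{ji}(t)=\mathbb Ey_i(t)+1/t$.

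Let $D_j$ be the derivative of $X^j$ in $z$ at $(z^*,\theta)$. In the first-order Taylor expansion of $X^j$, the remainder is $O(\ln t/t)$ w.h.p., by Lemmas 1(2), 4 and 6. Therefore

$$\big(\mathbb Ex_{ji}(t)-x_{ji}^*\big)_i=D_j\big(\mathbb Ey(t)-z^*\big)+O(\ln^2t/t).\tag{16}$$

Put $\beta_i(t)=\int_0^t(\mathbb Ex_i-x_i^*)$. By (5) and Lemma 5,

$$t\big(\mathbb Ey_i(t)-z_i^*\big)=-s_i\beta_i(t)+O(1).\tag{17}$$

Summing (16) over $j$ gives

$$t\beta'=G\beta+O(\ln^2t),\qquad G=-\sum_jD_j\operatorname{diag}(s).$$

By substitution, the off-diagonal entries of $G$ are nonnegative. Its columns sum to zero, because each dispatcher's total rate is fixed. Thus $e^{\tau G}$ is column-stochastic for $\tau\ge0$. Variation of constants in $\tau=\ln t$ yields $\beta(t)=O(\ln^3t)$. Substituting into (17) and (16) completes the proof. ∎

## D Proof of Proposition 1

We verify the hypotheses of the Neimark–Sacker theorem. New notation is local to this appendix, and constants are independent of $N$.

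### D.1 The Instances

For exponential service, put $r_i=\mu_i-x_i=\mu_iz_i$. Rule (2) becomes $X_{ji}=(\kappa_jr_i^2-r_i)^+$.

Let $m=\lfloor(N/2)^{1/3}\rfloor$ and $n=N-m$, so that $m^3\le n\le3m^3$ for large $N$. We call a quantity *negligible* if it is $O(e^{-cm})$. For small $\delta>0$, set

$$r^*=(4+\delta,\,4-\delta,\,1),\qquad\kappa_j=\begin{cases}9/8,&j\le m\quad(\text{large dispatchers}),\\1/3,&j>m\quad(\text{small dispatchers}).\end{cases}$$

These values define $x^*$, and hence $\lambda_j=\sum_ix^*_{ji}$ and $\mu_i=r_i^*+x_i^*$. By Lemma 1(3), $x^*$ is the equilibrium. It is nondegenerate, and the small dispatchers do not use server 3.

Every profile has $\sum_ir_i=9$. Write

$$r-r^*=y=\xi\mathbf f+\alpha\mathbf e,\qquad\mathbf f=(1,-1,0),\quad\mathbf e=(-\tfrac12,-\tfrac12,1).$$

We also use $\alpha$ for the corresponding coordinate functional. With $h=4-\alpha/2$ and $D=\delta+\xi$, the pair $\big((X_{j1}-X_{j2})/2,\,X_{j3}\big)$ equals

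$$\big(D(2\kappa h-1),\ \kappa(1+\alpha)^2-(1+\alpha)\big),\qquad\kappa=\frac98\cdot\frac{33+2\delta^2}{33-6\alpha+\frac32\alpha^2+2D^2},$$

for a large dispatcher, and

$$\big(D(2\kappa h-1),\ 0\big),\qquad\kappa=\frac{(8+2\delta^2)/3+2h}{2h^2+2D^2},$$

for a small one. Expand the deviation of $X^j$ from equilibrium as

$$\mathcal X_j(y)=A_jy+B_j(y,y)+C_j(y,y,y)+\cdots.$$

We write $A,B$ for the coefficients of large dispatchers and $A',B'$ for those of small ones. Differentiation gives, in the coordinates $(\xi,\alpha)$,

$$A=\begin{pmatrix}8&45\delta/88\\-3\delta/22&16/11\end{pmatrix}+O(\delta^2),\qquad A'=\begin{pmatrix}5/3&\delta/12\\0&0\end{pmatrix}+O(\delta^2),$$

$$B(\mathbf e,\mathbf e)=\beta\mathbf e+O(\delta),\qquad B'(\mathbf e,\mathbf e)=O(\delta),\qquad\beta=\tfrac98\cdot\tfrac{327}{242}.\tag{18}$$

Put $a=16/11$. Write $A=a_1P_1+a_2P_2$ in terms of spectral projections, with $a_1\approx a$ and $a_2\approx8$. Write $A'=bE$, where $b\approx5/3$ and $E$ is a projection onto $\mathbb R\mathbf f$.

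To first order, the right and left eigenvectors for $a_1$ are $(-5\delta/64,1)$ and $(\delta/48,1)$, and the first row of $E$ is $(1,\delta/20)$. Changing the sign of $\delta$ exchanges servers 1 and 2. So $a_1,a_2,b$ and the following trace are analytic in $\delta^2$:

$$\eta:=-\operatorname{tr}(EP_1)=\frac{\delta^2}{48}\Big(\frac5{64}-\frac1{20}\Big)+O(\delta^4)>0.$$

We use $p=m\eta$ as the parameter, with $|p-d/2|\le1/4$, where $d=2\pi^2(1+a)/a$. Then $\delta$ has order $m^{-1/2}$.

Since $I+A_j$ is invertible, Lemma 1(3) shows that one round of updates defines an analytic map $\mathcal T$ near $x^*$. We regard it as a map of the affine space $\{x:\sum_ix_{ji}=\lambda_j\ \forall j\}$. Let $y_j(t)$ be the value of $y$ after the update of dispatcher $j$ in round $t$. From the second round on,

$$y_{j-1}(t)=y_j(t)+\mathcal X_j(y_j(t))-\mathcal X_j(y_j(t-1)),\qquad y_0(t)=y_N(t-1),\tag{19}$$

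$$y_N(t)+\sum_j\mathcal X_j(y_j(t))=0.\tag{20}$$

### D.2 The Eigenvalues

An eigenvalue $1$ of $D\mathcal T$ would make $I+mA+nA'$ singular, by (19) and (20). After its rows are divided by $n$ and $m$, this matrix tends to $\operatorname{diag}(5/3,a)$. So $1$ is not an eigenvalue.

For $\Lambda\ne0,1$, put $\sigma=1-1/\Lambda$. Eigenvectors $(A_jY_j)_j$ correspond to nonzero solutions of

$$Y_{j-1}=(I+\sigma A_j)Y_j,\qquad Y_0=Y_N/\Lambda.$$

The linearization of (20) follows by summing these equations. Define

$$U_k=\Lambda^{-1}(1+a_k\sigma)^{-m},\qquad V=(1+b\sigma)^{-n}.$$

The condition becomes $Y_N=\mathsf MY_N$, with $\mathsf M=(I-(1-V)E)(U_1P_1+U_2P_2)$. Computing the trace and determinant of $\mathsf M$ gives

$$\Delta:=\det(I-\mathsf M)=(1-U_1)(1-VU_2)-\eta(1-V)(U_1-U_2).\tag{21}$$

Suppose that $\Delta=0$ with $|\Lambda|\ge1$. Then $2\operatorname{Re}\sigma\ge|\sigma|^2$, so

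$$|1+g\sigma|^2\ge1+g(1+g)|\sigma|^2\quad(g>0).\tag{22}$$

Also $|V|<1$ and $|U_2|\le|U_1|<1$. With $\mathcal C(U)=(1+U)/(1-U)$, the equation $\Delta=0$ can be rewritten as

$$\mathcal C(V)+(1+\eta)\,\mathcal C(U_2)=\eta\,\mathcal C(U_1).$$

Since $\operatorname{Re}\mathcal C(U)=(1-|U|^2)/|1-U|^2$, taking real parts yields $|1-U_1|^2\le\eta|1-U_2|^2$.

When $m|\sigma|$ is small, both $|1-U_k|$ have order $m|\sigma|$, which contradicts this inequality. Hence $|\sigma|\ge c/m$, and $V$ is negligible by (22). Now (21) gives $1-U_1=O(1/m)$, and (22) gives $|\sigma|=O(1/m)$.

Thus $\Lambda=e^{u/m}$ with $c\le|u|\le C$. Put $\tilde a=a_1+1/m$. Taylor expansion gives

$$U_1=\exp\Big(-\tilde au+\frac{a(1+a)u^2}{2m}+O(m^{-2})\Big),\qquad U_2=e^{-8u}+O(1/m).$$

It follows that $u=2\pi\mathrm ik/\tilde a+\nu/m$, with a bounded nonzero integer $k$ and bounded $\nu$. Since $8/a=11/2$, at any such point where $V$ is negligible we have

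$$m\Delta=a\nu+dk^2-p\big(1-(-1)^k\big)+O(1/m).\tag{23}$$

For a root with $\operatorname{Re}\nu\ge0$, this forces $k=\pm1$ and $|\nu|<1$.

For $k=1$ and all $|\nu|\le1$,

$$|1+b\sigma|^2=1+m^{-2}\big(2b\operatorname{Re}\nu+b(1+b)(2\pi/a)^2+o(1)\big)\ge1+c/m^2.$$

So $V$ and its first derivatives are negligible on this disc. With $V$ replaced by zero, $m\Delta$ is analytic in $(\nu,p,1/m)$, including at $1/m=0$. Hence (23) holds there together with its first derivatives.

Rouché's theorem and the implicit function theorem give exactly one zero in the disc. It is simple, and

$$\nu(p)=(2p-d)/a+O(1/m),\qquad\nu'(p)=2/a+O(1/m).$$

The corresponding eigenvalue is algebraically simple. Indeed, a second eigenvector or a Jordan chain for $D\mathcal T$ would give one for $I-\mathsf M(\Lambda)$, and so a multiple zero of $\Delta$.

Therefore the first two hypotheses of the bifurcation theorem hold at some $p_*=d/2+O(1/m)$. At that parameter, $\nu=O(1/m)$.

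### D.3 The Cubic Coefficient

Take $p=p_*$, and let $w$ be the normal form coordinate at the end of a round. To third order, its value one round earlier is $\bar\Lambda w(1-\mathsf c|w|^2)$.

Denote the coefficients of $|w|^2,\ w,\ w^2,\ w|w|^2$ in $y_j$ by $Y_j^0,Y_j^1,Y_j^2,Y_j^3$. For $k=1,2,3$, the corresponding coefficients in $\mathcal X_j(y_j)$ are $\Xi_j^k=A_jY_j^k+g_j^k$, where

$$g_j^1=0,\qquad g_j^2=B_j(Y_j^1,Y_j^1),\qquad g_j^3=2B_j(Y_j^2,\bar Y_j^1)+2B_j(Y_j^0,Y_j^1)+3C_j(Y_j^1,Y_j^1,\bar Y_j^1).$$

Put $\sigma_1=\sigma_3=1-\bar\Lambda$ and $\sigma_2=1-\bar\Lambda^2$. Comparing coefficients in (19) shows that $Y_j^0$ is independent of $j$, and that

$$Y_{j-1}^k=Y_j^k+\sigma_k\Xi_j^k+\mathbf1\{k=3\}\,\mathsf c\bar\Lambda\,\Xi_j^1,\tag{24}$$

$$Y_0^1=\bar\Lambda Y_N^1,\qquad Y_0^2=\bar\Lambda^2Y_N^2,\qquad Y_0^3=\bar\Lambda(Y_N^3-\mathsf cY_N^1).\tag{25}$$

Scale $w$ so that $\|Y_0^1\|$ has order one. All powers of $(I+\sigma_kA_j)^{-1}$ are uniformly bounded, so $Y_j^1=O(1)$. By (20),

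$$(I+mA+nA')Y^0=-2\sum_jB_j(Y_j^1,\bar Y_j^1).$$

The two components on the right are $O(n)$ and $O(m)$. The row scaling of Section D.2 gives $Y^0=O(1)$.

**The small dispatchers.** For $j>m$, each $\Xi_j^k$ is a multiple of $\mathbf f$. Hence $\alpha(Y_N^k)=\alpha(Y_m^k)$. For $j\ge m+2$, applying $A'$ to (24) gives

$$(1+b\sigma_k)\Xi_j^k=\Xi_{j-1}^k+g_j^k-g_{j-1}^k-\mathbf1\{k=3\}\,b\,\mathsf c\bar\Lambda\,\Xi_j^1.$$

By (24), the difference $g_j^k-g_{j-1}^k$ is a sum of terms each containing some $\Xi_j^l$ with $l<k$, or its conjugate. The coefficients of order $k$ are bounded by a polynomial in $m$ times $\mathcal N_k$, where

$$\mathcal N_1=1,\qquad\mathcal N_2=1+\|Y_0^2\|,\qquad\mathcal N_3=\mathcal N_2+\|Y_0^3\|+|\mathsf c|.$$

By (22), the homogeneous recursion contracts by $e^{-cm}$ over each third of the small dispatchers. Applying this to $k=1,2,3$ on successive thirds yields

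$$\|A'Y_N^k+g_N^k\|=\|\Xi_N^k\|\le Ce^{-cm}\mathcal N_k.\tag{26}$$

**The large dispatchers.** Let $R_k=(I+\sigma_kA)^{-1}$ and $\chi=e^{-2\pi\mathrm i/m}$. For $k=1,2$ and $0\le j\le m$,

$$m\sigma_k=\frac{2\pi\mathrm ik}a+O(1/m),\qquad R_k^j\mathbf e=\chi^{kj}\mathbf e+O(\delta),\qquad\alpha R_k^j=\chi^{kj}\alpha+O(\delta).$$

Iterating (24) gives

$$Y_m^k=R_k^mY_0^k-\sum_{j=1}^mR_k^{m-j+1}\big(\sigma_kg_j^k+\mathbf1\{k=3\}\,\mathsf c\bar\Lambda AY_j^1\big).\tag{27}$$

**First order.** The kernel of $A'$ is spanned by $\mathbf e^*=(I-E)\mathbf e=\mathbf e+O(\delta)$. By (25) and (26), we can normalize $\alpha(Y_0^1)=1$. Then $Y_j^1=\chi^j\mathbf e+O(\delta)$ for $j\le m$.

**Second order.** Put $\alpha_2=\alpha(Y_0^2)$. By (18), (25) and (26),

$$Y_0^2=\alpha_2\mathbf e^*+O(\delta+e^{-cm}|\alpha_2|).$$

Apply $\bar\Lambda^2\alpha$ to (27). The coefficient $\bar\Lambda^2\alpha(R_2^m\mathbf e^*)$ equals $U_1+\eta(U_1-U_2)$, evaluated at $\Lambda^2$. By (21) and (23) with $k=2$, this is $1-4d/m+O(m^{-2})$. We obtain

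$$\Big(\frac{4d}m+O(m^{-2})\Big)\alpha_2=-m\sigma_2\beta+O(\delta),\qquad\text{so}\qquad\alpha_2=-\frac{\pi\mathrm i\beta m}{ad}\big(1+O(\delta)\big).$$

Consequently, for $j\le m$,

$$Y_j^2=\alpha_2\big(\chi^{2j}\mathbf e+O(\delta)\big),\qquad g_j^3=2\beta\alpha_2\chi^j\mathbf e+O(m\delta).$$

**Third order.** A substitution $w\mapsto w(1+\text{const}\cdot|w|^2)$ leaves $\mathsf c$ unchanged and lets us impose $\alpha(Y_N^3)=0$. By (18), $g_N^3=O(m\delta)$. Then (25) and (26) give $Y_0^3=O(m\delta+|\mathsf c|)$. Applying $\alpha$ to (27), we find

$$0=2m\sigma_1\beta\alpha_2+\mathsf c\,m\big(a+O(\delta)\big)+O(m\delta).$$

Therefore

$$\mathsf c=-\frac{4\pi^2\beta^2}{a^3d}+O(m^{-1/2}),$$

which has negative real part for large $m$.

### D.4 Conclusion

Fix a sufficiently large $N$, and take $p$ slightly above $p_*$. The bifurcation theorem gives an asymptotically stable invariant curve near $x^*$. The curve lies in the image of $\mathcal T$, so it consists of stable profiles. It contains no fixed point, because the equilibrium is unique.

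The curve therefore has a bounded open neighborhood $\mathcal O$ such that $\mathcal T(\overline{\mathcal O})\subset\mathcal O$ and $\mathcal T$ has no fixed point in $\overline{\mathcal O}$. Both properties persist under small changes of $(\lambda,\mu)$, using routing probabilities as coordinates. An orbit starting from a profile in $\mathcal O$ stays in $\mathcal O$. It cannot converge, since its limit would be a fixed point in $\overline{\mathcal O}$. ∎
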